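\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cin}{\mathbf{C}_\mathrm{in}}
\newcommand{\Cout}{\mathbf{C}_\mathrm{out}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Benefit of Encoder Cooperation with State Information: A Proof by Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noorzad, Effros, and Langberg gave conditions under which the sum-capacity of a finite-alphabet multiple access channel, with state known to the decoder, has infinite slope in the output rate of a cooperation facilitator. We give a short proof that treats their five models of encoder state information at once. The facilitator takes one majority vote every $k$ channel uses, and the classical multiple access coding theorem turns this bit into a gain of order $\sqrt{k}$ message bits. No covering lemma or differentiation is needed. Under input cost constraints we assume, as the original proof does implicitly, that time sharing does not raise the sum-capacity without cooperation. An example shows that this assumption cannot be dropped.
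\end{abstract}

\section{Introduction}

The encoders of a multiple access channel (MAC) can often send more if they coordinate their inputs. When they talk to each other directly, as in Willems' conferencing model \cite{Willems}, the sum-capacity grows by at most the rate they exchange. A cooperation facilitator (CF), which listens to both encoders and returns a short reply, can do much better. For many channels the sum-capacity has infinite slope, at zero, in the rate of the reply \cite{kUser}. Noorzad, Effros, and Langberg \cite{NEL} extended this result to channels whose state is known to the decoder, under five models of state information at the encoders and the CF. This paper gives a simpler proof of their main theorem.

The proofs in \cite{kUser,NEL} adapt Marton's broadcast coding scheme. The CF searches exponentially many codeword pairs for one that is typical for a dependent distribution. A multivariate covering lemma shows that the search succeeds, and an error analysis for the selected codewords gives an inner bound. The slope is then found by differentiating several mutual informations and applying the inverse function theorem. In \cite{NEL}, four models are reduced to the main theorem of \cite{kUser}, and the fifth has its own inner bound and calculation.

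Two later works treat channels without state. Noorzad, Langberg, and Effros \cite[Theorem IV.1]{Negligible} build on the inner bound of \cite{kUser} to show that the gain is at least of the order of the square root of the cooperation rate. The work closest to ours is that of Kosut, Effros, and Langberg \cite{Kosut}. Their CF picks the best-scoring of several candidate codeword pairs, and they show that a single bit improves the second-order term of the achievable sum-rate. They use a threshold decoder and the Berry--Esseen theorem for this, and turn to the method of types for positive cooperation rates.

Our proof places the CF's choice inside the channel. In each block of $k$ channel uses, each encoder offers two candidate inputs, and the CF announces which pair to send. Such a block is one use of an ordinary MAC with independent inputs, so no new decoder has to be analyzed. The CF chooses by a majority vote among the $k$ time slots. This rule gives the distribution of each transmitted symbol exactly, which accounts for both the rate gain and the input cost. The gain is of order $\sqrt{k}$ bits per block, and the selection loses at most two bits. Under the conditions of \cite{NEL}, we obtain a square-root lower bound, and hence infinite slope, in all five models.

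One qualification concerns cost constraints. The proofs in \cite{kUser,NEL} identify the sum-capacity without cooperation with a maximum of mutual information over independent inputs. This is always correct without cost constraints. With them it can fail, since time sharing may help, and then the theorem as literally stated can also fail (Section \ref{sec:example}). For constrained channels we therefore make this identification an explicit hypothesis.

Several ingredients are borrowed. The idea that a choice between two candidates is worth order $\sqrt{k}$ bits, and the union bound in Lemma \ref{lem:vote}(b), come from \cite{Kosut}. The mixture $p_\lambda$, the linear form (\ref{eq:Delta}) of the hypothesis, and the use of time sharing to meet the CF input capacities come from \cite{kUser,NEL}. Coding over maps from states to inputs is due to Shannon \cite{Shannon}. That one of $k$ voters is decisive with probability of order $1/\sqrt{k}$ is Penrose's square-root law \cite{Penrose}.

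\section{Model}

\subsection{Preliminaries}

We use the model of \cite{NEL} with finite alphabets $\mathcal{S}=\mathcal{S}_1\times\mathcal{S}_2$, $\mathcal{X}_1$, $\mathcal{X}_2$, and $\mathcal{Y}$. Write $s=(s_1,s_2)$ and $x=(x_1,x_2)$. The states $S_t=(S_{1t},S_{2t})$ are i.i.d.\ with distribution $p(s)$, and the channel $p(y|s,x)$ is memoryless. Logarithms are binary, and $[a]=\{1,\dots,\lfloor a\rfloor\}$.

Encoder $i$ has a cost function $b_i:\mathcal{X}_i\to\mathbb{R}_{\geq0}$ and a budget $B_i\geq\min b_i$. After subtracting $\min b_i$ from both, we may assume that some symbol has cost zero. The unconstrained channel is the case $b_1\equiv b_2\equiv0$. An input distribution is \emph{feasible} if $\E b_i(X_i)\leq B_i$ for $i=1,2$.

\subsection{Message Cooperation}

In a code of blocklength $n$, the messages $W_i\in[2^{nR_i}]$ are uniform and independent of each other and of the states. Before transmission, encoder $i$ sends the CF a function of $W_i$ with values in $[2^{nC_\mathrm{in}^i}]$. The CF returns to encoder $i$ a function of its two inputs, with values in $[2^{nC_\mathrm{out}^i}]$. The symbol $X_{it}$ is a function of $W_i$, this reply, and the state information specified by a label $\tau$:
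\begin{center}
\begin{tabular}{c|cccc}
$\tau$ & $0$ & $T-1$ & $T$ & $\infty$\\ \hline
known to encoder $i$ at time $t$ & nothing & $S_i^{t-1}$ & $S_i^t$ & $S_i^n$
\end{tabular}
\end{center}
For every message pair we require $\sum_t\E b_i(X_{it})\leq nB_i$.\footnote{The factor $n$ is missing from the block constraint printed in \cite{NEL}. The single-letter constraints there, and the definition in \cite{kUser}, show that it is intended.} The decoder sees $(S^n,Y^n)$. The sum-capacity $C_\tau(\Cin,\Cout)$ is the supremum of $R_1+R_2$ over rates achievable with vanishing average error probability.

\subsection{Message and State Cooperation}

The fifth model, $\tau=(\infty,s)$, is the same as $\tau=\infty$, except that what encoder $i$ sends to the CF may also depend on $S_i^n$. In all five models a CF that cannot reply has no effect, so $C_\tau(\Cin,\zero)=C_\tau(\zero,\zero)$.

\section{Coding Strategy}

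A \emph{strategy} for encoder $i$ is a map $u_i:\mathcal{S}_i\to\mathcal{X}_i$. In state $s$, the pair $u=(u_1,u_2)$ produces the input $u(s)\coloneqq(u_1(s_1),u_2(s_2))$. We start from two distributions on strategy pairs,
\[
p_0(u)=p_0(u_1)p_0(u_2)\qquad\text{and}\qquad p_1(u|s)=\ell(s,u)\,p_0(u),
\]
where $\ell$ is a nonnegative function. Call them \emph{$\tau$-admissible} if
\begin{itemize}
\item both produce feasible input distributions,
\item $\ell$ does not depend on $s$, unless $\tau=(\infty,s)$, and
\item $p_0$ is supported on pairs of constant maps when $\tau\in\{0,T-1\}$.
\end{itemize}
The last two conditions let the CF evaluate $\ell$ and the encoders evaluate their strategies. Put $L\coloneqq\max\ell\geq1$.

For $\lambda\in[0,1]$, let $p_\lambda(u|s)\coloneqq(1-\lambda)p_0(u)+\lambda p_1(u|s)$. A subscript $\lambda$ on an expectation, marginal, or mutual information refers to the distribution $p(s)p_\lambda(u|s)p(y|s,u(s))$, with $X=U(S)$. The function
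\[
\imath(s,x,y)\coloneqq\log\frac{p(y|s,x)}{p_0(y|s)}
\]
is finite on the support of each of these distributions, and $\E_0\imath=I_0(X;Y|S)$. Define
\begin{equation}\label{eq:Delta}
\Delta\coloneqq\E_1\imath-\E_0\imath
=I_1(X;Y|S)+\E\big[D\big(p_1(y|S)\|p_0(y|S)\big)\big]-I_0(X;Y|S).
\end{equation}

\subsection{The Vote}

Fix an odd integer $k=2m+1\geq3$. For each $t\in[k]$, draw a state $S_t\sim p(s)$ and two candidates $U_t^+,U_t^-\sim p_0(u)$, all independently. Using fresh randomness, slot $t$ casts a vote $V_t\in\{+,-\}$ with
\begin{equation}\label{eq:vote}
\Pr\big\{V_t=\pm\,\big|\,S_t,U_t^+,U_t^-\big\}
=\frac12\pm\frac{\ell(S_t,U_t^+)-\ell(S_t,U_t^-)}{2L}.
\end{equation}
Let $J$ be the majority of $V_1,\dots,V_k$. The channel input in slot $t$ is $X_t=U_t^J(S_t)$.

The vote moves each slot toward $p_1$, yet it at most doubles the probability of any sequence. The next lemma, proved in Subsection \ref{pf:vote}, makes this precise.

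\begin{lem}\label{lem:vote}
Let $\lambda_k\coloneqq\frac1L\binom{2m}{m}4^{-m}$. Then $\lambda_k\geq1/(L\sqrt{2k})$, and the following hold.

(a) For each $t$, the pair $(S_t,U_t^J)$ has distribution $p(s)p_{\lambda_k}(u|s)$.

(b) Given $S^k$, the sequence $(U_t^J)_{t\in[k]}$ equals any fixed $(u_t)_{t\in[k]}$ with probability at most $2\prod_tp_0(u_t)$.
\end{lem}

\subsection{Inner Bound}

Coding over many blocks, with one vote in each, gives the following bound. It is proved in Subsection \ref{pf:inner}.

\begin{lem}\label{lem:inner}
Let $M\coloneqq\log(|\mathcal{S}||\mathcal{Y}|)$. For every $\tau$, every $\tau$-admissible pair, and every odd $k\geq3$,
\[
C_\tau\big((M,M),(1/k,1/k)\big)\geq I_0(X;Y|S)+\lambda_k\Delta-\frac2k.
\]
\end{lem}

\section{Main Result}

Call an input distribution \emph{$\tau$-independent} if it has the form $p(x_1)p(x_2)$ when $\tau\in\{0,T-1\}$, and the form $p(x_1|s_1)p(x_2|s_2)$ otherwise. Let $I_\tau^*$ be the maximum of $I(X;Y|S)$ over feasible $\tau$-independent distributions. The classes $\mathcal{C}_\tau$ in the theorem are those of \cite{NEL}, recalled below. The proof is in Subsection \ref{pf:main}.

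\begin{thm}\label{thm:main}
Let $\tau\in\{0,T-1,T,\infty,(\infty,s)\}$, and consider a finite-alphabet MAC in $\mathcal{C}_\tau$. If there are cost constraints, assume that
\begin{equation}\label{eq:base}
C_\tau(\zero,\zero)\leq I_\tau^*.
\end{equation}
Then for all $\Cin,\mathbf{v}\in\mathbb{R}^2_{>0}$ there is a $K>0$ such that
\[
C_\tau(\Cin,h\mathbf{v})-C_\tau(\Cin,\zero)\geq K\sqrt{h}
\]
for all sufficiently small $h>0$. In particular,
\[
\lim_{h\to0^+}\frac{C_\tau(\Cin,h\mathbf{v})-C_\tau(\Cin,\zero)}{h}=\infty.
\]
\end{thm}

\subsection{The Channel Classes}

A MAC belongs to $\mathcal{C}_\tau$ if it has feasible input distributions $p_0(x|s)$ and $p_1(x|s)$ such that $p_0$ is $\tau$-independent and attains $I_\tau^*$,
\begin{equation}\label{eq:class}
I_1(X;Y|S)+\E\big[D\big(p_1(y|S)\|p_0(y|S)\big)\big]>I_0(X;Y|S),
\end{equation}
and the relevant condition below holds.

\textbf{No or strictly causal state information} ($\tau\in\{0,T-1\}$). The distribution $p_1$ does not depend on $s$, and $\supp p_1(x)\subseteq\supp p_0(x)$.

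\textbf{Causal or non-causal state information} ($\tau\in\{T,\infty\}$). There are maps $f_1,f_2$ and auxiliary distributions $p_0(g)=p_0(g_1)p_0(g_2)$ and $p_1(g)$ with $\supp p_1(g)\subseteq\supp p_0(g)$. For $j=0,1$, the distribution $p_j(x|s)$ results from setting $X_i=f_i(G_i,S_i)$, where $G=(G_1,G_2)\sim p_j(g)$ is independent of $S$.\footnote{In this case \cite{NEL} writes (\ref{eq:class}) with $I_j(G;Y|S)$. This equals $I_j(X;Y|S)$, since $X$ is a function of $(G,S)$ and $Y$ depends on $G$ only through $(S,X)$. The auxiliary alphabets need not be finite. If they are continuous, the supports are those of densities, so that $p_1(g)$ is absolutely continuous with respect to $p_0(g)$.}

\textbf{Message and state cooperation} ($\tau=(\infty,s)$). For every $s$, $\supp p_1(x|s)\subseteq\supp p_0(x|s)$.

\subsection{The Role of Cost Constraints}

The original proof also relies on (\ref{eq:base}). For $\tau=(\infty,s)$, it does so in asserting that its lower bound is tight at $h=0$. For the other models, it does so through the formula for the sum-capacity without cooperation in \cite[Section III-B]{kUser}. The following standard converse, proved in Subsection \ref{pf:outer}, shows that only time sharing can make (\ref{eq:base}) fail.

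\begin{lem}\label{lem:outer}
We have $C_\tau(\zero,\zero)\leq\sup I(X;Y|S,Q)$. The supremum is over feasible distributions $p(q)p(s)p(x|s,q)$ in which $Q$ is finite and $p(x|s,q)$ is $\tau$-independent for each $q$. In particular, (\ref{eq:base}) holds for every MAC without cost constraints.
\end{lem}

\section{Example: A Collision Channel with Input Costs}\label{sec:example}

Let the state be constant, $\mathcal{X}_i=\{-1,0,1\}$, $\mathcal{Y}=\{-1,1\}$, $b_i(x_i)=|x_i|$, and $B_i=1/2$. If exactly one input is nonzero, then $Y$ equals that input. Otherwise $Y$ is uniform. The next proposition, proved in Subsection \ref{pf:example}, shows that (\ref{eq:base}) cannot be deleted from Theorem \ref{thm:main}. It is not used in the proof of the theorem.

\begin{prop}\label{prop:example}
For every $\tau$, this MAC belongs to $\mathcal{C}_\tau$, but $C_\tau(\Cin,\Cout)=1$ for all $\Cin$ and $\Cout$.
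\end{prop}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:vote}}\label{pf:vote}

The quadruples $(S_t,U_t^+,U_t^-,V_t)$ are i.i.d., and each vote is a fair coin by symmetry. Since $\sum_{u'}p_0(u')\ell(s,u')=1$, the candidate for which slot $t$ votes has distribution
\begin{align*}
\Pr\big\{U_t^{V_t}=u\,\big|\,S_t=s\big\}
&=2\sum_{u'}p_0(u)p_0(u')\Big(\frac12+\frac{\ell(s,u)-\ell(s,u')}{2L}\Big)\\
&=p_0(u)\Big(1+\frac{\ell(s,u)-1}{L}\Big)=p_{1/L}(u|s).
\end{align*}
Condition on the other $2m$ votes, which are independent of slot $t$. With probability $\pi\coloneqq\binom{2m}{m}4^{-m}$ they tie. Then $J=V_t$, so $U_t^J$ has distribution $p_{1/L}$ given $S_t$. Otherwise their margin is at least two. Then they determine $J$, so $U_t^J$ has distribution $p_0$ given $S_t$. The mixture of the two cases is $p_{\pi/L}=p_{\lambda_k}$, which proves (a).

The selected sequence can equal $(u_t)_t$ only if one of the two candidate sequences does. The union bound therefore gives (b).

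Finally,
\[
\pi^2=\prod_{j=1}^m\Big(1-\frac1{2j}\Big)^2\geq\frac14\prod_{j=2}^m\Big(1-\frac1j\Big)=\frac1{4m}\geq\frac1{2k}.
\]

\subsection{Proof of Lemma \ref{lem:inner}}\label{pf:inner}

We use the coding theorem of Ahlswede and Liao for the MAC without state or cooperation, in its usual random coding form \cite[Section 15.3.1]{CoverThomas}.

\begin{quote}
\emph{Let a finite-alphabet memoryless MAC have independent inputs $A_1,A_2$ and output $Z$, and let $0<\rho<I(A_1,A_2;Z)$. There are $\rho_1,\rho_2\geq0$ with sum $\rho$ such that the following holds. If encoder $i$ has $\lfloor2^{N\rho_i}\rfloor$ codewords of length $N$, with all entries drawn independently from the distribution of $A_i$, then the expected average error probability tends to zero as $N\to\infty$.}
\end{quote}
One may take $(\rho_1,\rho_2)$ proportional to $(I(A_1;Z),I(A_2;Z|A_1))$.

\textbf{One block.} Write $U_t^\pm=(U_{1t}^\pm,U_{2t}^\pm)$, and let
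\[
A_i\coloneqq(U_{it}^+,U_{it}^-)_{t\in[k]},\qquad Z\coloneqq(S^k,Y^k).
\]
Drawing the states, taking the vote, and using the channel $k$ times defines a finite-alphabet MAC from $(A_1,A_2)$ to $Z$. Its inputs are independent because $p_0(u)$ is a product.

Let $r(y^k|s^k)$ be the conditional distribution of $Y^k$ given $S^k$. Passing Lemma \ref{lem:vote}(b) through the channel gives $r(y^k|s^k)\leq2\prod_tp_0(y_t|s_t)$. Since $S^k$ is independent of $(A_1,A_2)$ and $J$ is one bit,
\begin{align}
I(A_1,A_2;Z)=I(A_1,A_2;Y^k|S^k)
&\geq I(A_1,A_2,J;Y^k|S^k)-1\notag\\
&=\E\log\frac{\prod_tp(Y_t|S_t,X_t)}{r(Y^k|S^k)}-1\notag\\
&\geq\sum_{t=1}^k\E\,\imath(S_t,X_t,Y_t)-2\notag\\
&=k\big(I_0(X;Y|S)+\lambda_k\Delta\big)-2.\label{eq:block}
\end{align}
The last step is Lemma \ref{lem:vote}(a). By the same statement, the expected cost of the block to encoder $i$ is $k\,\E_{\lambda_k}b_i(X_i)$. This is at most $kB_i$, because $p_0$ and $p_1$ are feasible.

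\textbf{Many blocks.} We may assume that (\ref{eq:block}) is positive. Fix $0<\rho<I(A_1,A_2;Z)$ and $\delta>0$. Given $n$, let $N\coloneqq\lfloor n/((1+\delta)k)\rfloor$, and draw a random code of length $N$ and sum-rate $\rho$ for the block MAC.

Encoder $i$ sends the CF its message, together with $S_i^n$ if $\tau=(\infty,s)$. This takes at most $nM$ bits, since $\rho\leq k\log|\mathcal{Y}|$. By admissibility, the CF can now evaluate (\ref{eq:vote}). It takes the vote in each block and sends the $N\leq n/k$ outcomes to both encoders. They apply the selected strategies in the first $Nk$ channel uses and send zero-cost symbols afterward. The decoder sees $N$ independent uses of the block MAC, so the expected error probability tends to zero.

To enforce the cost constraint, encoder $i$ substitutes a zero-cost symbol for any symbol that would take its accumulated cost above $nB_i$. Under the random code, its $N$ block costs before substitution are i.i.d., nonnegative, and of mean at most $kB_i$. If $B_i=0$, no substitution occurs. If $B_i>0$, the probability of any substitution tends to zero by the law of large numbers, since $n\geq(1+\delta)Nk$. Thus the expected error probability still tends to zero.

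Fix the codebooks and the CF's randomness at values for which the error probability is at most its mean. The resulting deterministic codes have sum-rate tending to $\rho/((1+\delta)k)$. Letting $\delta\to0$ and $\rho\to I(A_1,A_2;Z)$ proves the lemma, by (\ref{eq:block}).

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We first write the distributions in the definition of $\mathcal{C}_\tau$ as a $\tau$-admissible pair. Ratios $0/0$ are set to zero.

For $\tau\in\{0,T-1\}$, let $U_i$ be the constant map with value $X_i$. For $\tau\in\{T,\infty\}$, let $U_i\coloneqq f_i(G_i,\cdot)$. In both cases this induces distributions $p_0(u)=p_0(u_1)p_0(u_2)$ and $p_1(u)$, and the support condition allows us to take $\ell\coloneqq p_1(u)/p_0(u)$. For $\tau=(\infty,s)$, take
\[
p_0(u_i)\coloneqq\prod_{s_i\in\mathcal{S}_i}p_0\big(u_i(s_i)\big|s_i\big),
\qquad
\ell(s,u)\coloneqq\frac{p_1(x|s)}{p_0(x|s)}\bigg|_{x=u(s)}.
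\]
Then $U(s)$ has distribution $p_0(x|s)$ under $p_0(u)$. By the support condition, it has distribution $p_1(x|s)$ under $\ell(s,u)p_0(u)$.

In every case the two input distributions are unchanged. Hence $\Delta>0$ by (\ref{eq:Delta}) and (\ref{eq:class}). Also $I_0(X;Y|S)=I_\tau^*\geq C_\tau(\zero,\zero)$, by (\ref{eq:base}) or Lemma \ref{lem:outer}.

Let $v\coloneqq\min\{v_1,v_2\}$, and fix $\mu\in(0,1)$ with $\mu M\leq\min\{C_\mathrm{in}^1,C_\mathrm{in}^2\}$. For $0<hv\leq1/2$, choose an odd $k$ with $1/(hv)\leq k\leq2/(hv)$. Such a $k$ exists and is at least $3$. Use the codes of Lemma \ref{lem:inner} for a fraction $\mu$ of the time, and codes without cooperation whose sum-rates approach $C_\tau(\zero,\zero)$ for the rest. This respects the cost constraints and the link capacities $(\Cin,h\mathbf{v})$, so
\[
C_\tau(\Cin,h\mathbf{v})\geq\mu\Big(I_\tau^*+\lambda_k\Delta-\frac2k\Big)+(1-\mu)\,C_\tau(\zero,\zero).
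\]
Subtracting $C_\tau(\Cin,\zero)=C_\tau(\zero,\zero)$ and using $\lambda_k\geq1/(L\sqrt{2k})$ gives
\[
C_\tau(\Cin,h\mathbf{v})-C_\tau(\Cin,\zero)\geq\mu\Big(\frac{\Delta}{2L}\sqrt{hv}-2hv\Big).
\]
The theorem follows with $K=\mu\Delta\sqrt{v}/(4L)$.

\subsection{Proof of Proposition \ref{prop:example}}\label{pf:example}

Consider feasible independent inputs, and let $a_i\coloneqq\Pr\{X_i\neq0\}\leq1/2$. Then
\[
I(X;Y)\leq1-H(Y|X)=a_1(1-a_2)+a_2(1-a_1)=\tfrac12-\tfrac12(1-2a_1)(1-2a_2)\leq\tfrac12.
\]
Equality holds when each input takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Take this distribution, which has full support, as $p_0$. Let $p_1$ be uniform on the four pairs with exactly one nonzero entry. It is feasible and $I_1(X;Y)=1$, so (\ref{eq:class}) holds. Thus the MAC belongs to every $\mathcal{C}_\tau$, with $G=X$ when $\tau\in\{T,\infty\}$.

If the encoders take turns sending uncoded bits, they meet their budgets and achieve sum-rate $1$ without the CF. Since the output is binary, no code achieves more.

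\subsection{Outer Bound in the Absence of Cooperation}\label{pf:outer}

We prove Lemma \ref{lem:outer}. For codes without cooperation and with vanishing error probability, Fano's inequality and memorylessness give
\[
n(R_1+R_2)-o(n)\leq I(W_1,W_2;Y^n|S^n)\leq\sum_{t=1}^nI(X_t;Y_t|S_t,Q_t),
\]
where $Q_t\coloneqq(S_j)_{j\neq t}$. The variables $W_1$, $W_2$, $S_t$, and $Q_t$ are independent. Given $Q_t$, the symbol $X_{it}$ is a function of $(W_i,S_{it})$, and of $W_i$ alone when $\tau\in\{0,T-1\}$. The input distribution at time $t$ given $Q_t$ is therefore $\tau$-independent.

Take $Q\coloneqq(t,Q_t)$ with $t$ uniform on $[n]$. The resulting distribution is feasible because the code meets the cost constraints. This proves the bound. Without cost constraints, $I(X;Y|S,Q=q)\leq I_\tau^*$ for every $q$, and (\ref{eq:base}) follows.

\section{Conclusion}

One bit from a facilitator can move each of $k$ input symbols a distance of order $1/\sqrt{k}$ toward a better distribution, while losing at most two bits of mutual information in total. Together with the classical MAC coding theorem, this proves the finite-alphabet infinite-slope theorem of \cite{NEL} in all five models, with a square-root lower bound on the gain. For cost-constrained channels the proof uses (\ref{eq:base}), without which the statement can fail.

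\end{document}
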